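# A short analysis of the full-Newton step interior-point algorithm based on a finite barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Bi and Liu showed that the full-Newton step algorithm for linear optimization with kernel function $(t-1)^2/2$ has iteration bound $O(\sqrt nL)$ when it starts from a strictly feasible point near the central path. We give a short proof based on the arithmetic–geometric mean inequality, without exponential convexity. One lemma shows that a full step from proximity $\delta<1$ is strictly feasible and ends at proximity at most $1-\sqrt{1-\delta}$, which is best possible. For initial proximity at most $3/4$ and update parameter $\theta=1/(2\sqrt n+2)$, the algorithm stops within $\lceil(2\sqrt n+2)\log(n\mu^0/\varepsilon)\rceil$ iterations.

*Keywords:* Linear optimization; Interior-point methods; Finite barrier; Full-Newton step

## 1. Introduction

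Interior-point methods (IPMs) for linear optimization (LO) have been studied intensively since the work of Karmarkar [3]. Roos et al. [6] analyzed the primal–dual method with full Newton steps for the logarithmic barrier. Darvay [2] obtained another full-step method by taking square roots in the centering equation. Bai et al. [1] showed that a kernel function with a finite value at zero can give an efficient large-update method.

The finite kernel $\psi(t)=(t-1)^2/2$ was used by Liu and Sun [4] in an infeasible IPM. Zhang and Xu [8] reached the same search direction by reformulating the central path. Later, Wang et al. [7] proved the $O(\sqrt nL)$ bound for the feasible full-step algorithm by adapting the analysis of [1]. Their main tool is exponential convexity, that is, the inequality $\psi(\sqrt{t_1t_2})\le(\psi(t_1)+\psi(t_2))/2$ for $t_1,t_2\ge1/2$.

In this paper, we give a simpler proof of the theorem of [7], for the same algorithm and proximity measure. After a full step, the scaled iterate is the geometric mean of two vectors that are visibly positive. The difference between their arithmetic and geometric means is nonnegative, and orthogonality gives the sum of its entries exactly. This yields a quadratic inequality for the new proximity.

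We therefore need neither exponential convexity nor its side condition $t_1,t_2\ge1/2$. We also avoid three steps of the customary full-step analysis: the continuity or sign argument for feasibility, the norm estimate for the product of the two directions, and the lower bound on the smallest component of the scaled iterate.

Two of our ingredients have precedents. An error term of constant sign appears in Darvay's analysis [2]. Bounding the error through its 1-norm is used in Karrenbauer's short proof for the classical direction, reported by Mehlhorn and Saxena [5].

We had access to [7] only as far as its Lemma 3.2, so we do not quote its numerical parameter values. Instead, we prove the theorem for a whole region of parameters. We also show that every choice that preserves a neighborhood of radius at most $1/2$ is covered.

Section 2 recalls the algorithm, and Section 3 proves the key lemma. Section 4 derives the iteration bound and then discusses the parameters. Section 5 contains some closing remarks.

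We use the following notation. The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean norm. Products, quotients, square roots and inequalities of vectors are taken componentwise.

## 2. Preliminaries

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. We consider the pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

A feasible triple $(x,y,s)$ has duality gap $c^Tx-b^Ty=x^Ts$. It is *strictly feasible* if $x>0$ and $s>0$. For such a triple and $\mu>0$, put

$$v:=\sqrt{xs/\mu},\qquad \delta(v):=\|e-v\|. \tag{1}$$

Thus $\delta(v)=0$ exactly at the point of the central path where $xs=\mu e$.

The kernel $\psi$ gives the barrier $\Psi(v)=\sum_i\psi(v_i)$, with $-\nabla\Psi(v)=e-v$. The associated search direction is defined by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu v(e-v). \tag{2}$$

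This system has a unique solution, since eliminating $\Delta x$ and $\Delta s$ leaves a system with the positive definite matrix $A\,\mathrm{diag}(x/s)A^T$. The scaled directions $d_x:=v\Delta x/x$ and $d_s:=v\Delta s/s$ satisfy

$$d_x+d_s=e-v,\qquad d_x^Td_s=\Delta x^T\Delta s/\mu=0. \tag{3}$$

The algorithm of [7] is the following.

**Algorithm 1.** Feasible full-Newton step IPM for LO

> **Input:** a threshold $\tau>0$, an accuracy $\varepsilon>0$ and an update parameter $\theta\in(0,1)$; a strictly feasible $(x^0,y^0,s^0)$ and $\mu^0>0$ with $\delta(v^0)\le\tau$.
>
> $(x,y,s):=(x^0,y^0,s^0)$; $\mu:=\mu^0$;
>
> **while** $n\mu\ge\varepsilon$ **do**
>
> $\quad$ solve (2) and set $(x,y,s):=(x+\Delta x,\ y+\Delta y,\ s+\Delta s)$;
>
> $\quad\mu:=(1-\theta)\mu$;
>
> **end while**

To exclude a trivial case, we assume $\varepsilon<n\mu^0$.

## 3. A property of the proximity function

**Lemma 3.1.** *Let $d_x,d_s\in\mathbb R^n$ be orthogonal, let $p:=d_x+d_s$, and suppose that $\delta:=\|p\|<1$. Then $e-d_x>0$ and $e-d_s>0$, and the vector $w:=\sqrt{(e-d_x)(e-d_s)}$ satisfies*

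$$\|e-w\|\le1-\sqrt{1-\delta}.$$

**Proof.** Positivity follows from $\|d_x\|^2+\|d_s\|^2=\delta^2<1$. Put $z:=e-w$ and $\sigma:=\|z\|$. The geometric mean of two positive numbers lies between them, so $z_i$ lies between $(d_x)_i$ and $(d_s)_i$. Hence $z^2\le d_x^2+d_s^2$, and so $\sigma<1$.

Expanding $(e-z)^2=(e-d_x)(e-d_s)$ gives

$$2z-p=z^2-d_xd_s.$$

This vector is nonnegative, because $2w\le2e-p$ by the arithmetic–geometric mean inequality. Its norm is therefore at most the sum of its entries:

$$2\sigma-\delta\le\|2z-p\|\le e^T(2z-p)=\sigma^2-d_x^Td_s=\sigma^2. \tag{4}$$

Thus $(1-\sigma)^2\ge1-\delta$, and the claim follows since $\sigma<1$. $\square$

## 4. Analysis and complexity of the algorithm

### 4.1. Iteration bound

**Theorem 4.1.** *Let $\tau,\theta\in(0,1)$ and $\rho:=\sqrt{1-\theta}$ satisfy*

$$1-\sqrt{1-\tau}+(1-\rho)\sqrt n\le\rho\tau. \tag{5}$$

*Then all iterates of Algorithm 1 are strictly feasible and satisfy $\delta(v)\le\tau$. The algorithm stops after at most*

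$$\left\lceil\frac1\theta\log\frac{n\mu^0}{\varepsilon}\right\rceil$$

*iterations, with $n\mu<\varepsilon$ and $x^Ts<(1+\tau/\sqrt n)^2\varepsilon$.*

**Proof.** Suppose that the current iterate is strictly feasible and $\delta(v)\le\tau$. By (2), the step preserves the linear constraints. By (3), the new iterate is

$$x^+=\frac xv(v+d_x)=\frac xv(e-d_s),\qquad s^+=\frac sv(v+d_s)=\frac sv(e-d_x).$$

Lemma 3.1 shows that $x^+,s^+>0$. Moreover $x^+s^+=\mu w^2$, so the scaled vector after the update of $\mu$ is $v^+=w/\rho$. The triangle inequality, Lemma 3.1 and (5) give

$$\rho\,\delta(v^+)=\|\rho e-w\|\le\|e-w\|+(1-\rho)\sqrt n\le\rho\tau. \tag{6}$$

The first assertion follows by induction.

After $k\ge1$ iterations we have $n\mu=(1-\theta)^kn\mu^0<\exp(-k\theta)\,n\mu^0$, which gives the iteration bound. Finally, $x^Ts=\mu\|v\|^2\le\mu(\sqrt n+\tau)^2$. $\square$

**Corollary 4.2.** *If $\delta(v^0)\le3/4$ and $\theta=1/(2\sqrt n+2)$, then Algorithm 1 is well defined and stops after at most $\lceil(2\sqrt n+2)\log(n\mu^0/\varepsilon)\rceil$ iterations.*

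**Proof.** Put $N:=4\sqrt n+2$. For $\tau=3/4$, condition (5) reads $\rho\ge N/(N+1)$. It holds because $\rho^2=N/(N+2)$ and $N(N+2)\le(N+1)^2$. $\square$

For data of length $L$ and the usual choices of $\mu^0$ and $\varepsilon$, for which $\log(n\mu^0/\varepsilon)=O(L)$, this is the bound $O(\sqrt nL)$ of [7]. If the duality gap itself is to be below $\varepsilon$, it suffices to run the algorithm with accuracy $\varepsilon/4$.

### 4.2. Range of the parameters

The proof of the complexity result is now complete. This subsection only shows that the shorter argument costs nothing in the constants.

Condition (5) remains true when $\theta$ decreases, and it can be written as

$$\frac{\theta(\sqrt n+\tau)}{1+\rho}\le\sqrt{1-\tau}-(1-\tau).$$

The right-hand side is positive, so every fixed $\tau\in(0,1)$ admits a $\theta$ of order $1/\sqrt n$. For example, $\tau=1/2$ and $\theta=1/(4\sqrt n)$ are admissible for all $n$. In that case the left-hand side is at most $(3/8)/(1+\sqrt3/2)<0.201$, while the right-hand side exceeds $0.207$.

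**Remark 4.3.** Both estimates behind (5) are attained. For Lemma 3.1, let $e_1$ be the first unit vector and take

$$A=e_1^T,\quad x=s=c=e-\delta e_1,\quad b=Ax,\quad y=0,\quad \mu=1.$$

Then $d_x=0$, $d_s=\delta e_1$ and $\|e-w\|=1-\sqrt{1-\delta}$. The triangle inequality in (6) is an equality whenever $w=te$ with $t\ge1$.

Consequently, consider any analysis that bounds the proximity first after the step and then after the update of $\mu$, each time using only the preceding proximity, $n$ and $\theta$. Every pair $(\tau,\theta)$ with $\tau<1$ that it can justify satisfies (5).

In the example above, the smallest entry of $v+d_x$ is $1-\delta$. So the side condition for exponential convexity in [7] is guaranteed only when $\tau\le1/2$. For these thresholds, the next result covers every $\theta$ that preserves the neighborhood, however that fact is proved.

**Proposition 4.4.** *Let $\theta\in(0,1)$.*

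(i) *If $\tau\le1/2$ and $\theta>1/(2\sqrt n+1)$, then there is an instance on which one iteration leads from $\delta(v)=\tau$ to $\delta(v^+)>\tau$.*

(ii) *If $\theta\le1/(2\sqrt n+1)$, then the conclusions of Theorem 4.1 hold with $\tau=3/4$. In particular, the iteration bound holds for every start with $\delta(v^0)\le1/2$.*

**Proof.** (i) Put $t:=1+\tau/\sqrt n$, and take $A=e^T$, $x=s=c=te$, $b=Ax$, $y=0$ and $\mu=1$. Then $d_x=0$ and $v^+=\sqrt{t/(1-\theta)}\,e$. Since $1/(1-\theta)>1+1/(2\sqrt n)\ge t$, we get $v^+>te$, and so $\delta(v^+)>\tau$.

(ii) Only (6) has to be replaced. Let $\delta(v)\le3/4$. If $n=1$, then $d_xd_s=0$ and $(v^+)^2=v/(1-\theta)\in[1/4,21/8]$, so $\delta(v^+)\le3/4$.

If $n\ge2$, then $\rho>0.85$. From $2\theta\sqrt n\le\rho^2$ we obtain

$$h:=(1-\rho)\sqrt n\le\frac{\rho^2}{2(1+\rho)}\le\frac\rho4.$$

In the notation of Lemma 3.1 we have $\sigma\le1/2$, and (4) gives $2e^Tz=e^Tp+\sigma^2$. Hence

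$$\rho^2\delta(v^+)^2=\|z-(1-\rho)e\|^2=\rho\sigma^2-(1-\rho)e^Tp+h^2\le\frac\rho4+\frac{3h}4+h^2.$$

Dividing by $\rho^2$ and using $\rho>0.85$ yields

$$\delta(v^+)^2\le\frac1{4\rho}+\frac3{8(1+\rho)}+\frac1{16}<\frac9{16}.\qquad\square$$

## 5. Conclusions and remarks

We have derived the iteration bound of Wang et al. [7] from the chain (4) and the triangle inequality (6). The estimate for the full step holds on the whole region $\delta(v)<1$ and is sharp there.

The proof of Lemma 3.1 needs only $d_x^Td_s\ge0$, since the two equalities that use orthogonality then become inequalities in the required direction. Theorem 4.1 and Corollary 4.2 therefore also hold for the monotone linear complementarity problem $s=Mx+q$, $x,s\ge0$, $xs=0$, given a strictly feasible start with the stated proximity. One only replaces the first two equations of (2) by $\Delta s=M\Delta x$.
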